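\documentclass[preprint,11pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem*{LF}{Lindeberg--Feller theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\St}{\mathcal{O}}
\newcommand{\Opt}{\widetilde{\mathcal{O}}}

\begin{document}

\begin{frontmatter}

\title{Short Proofs for Optimized Weight Initialization\\ on the Stiefel Manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Deep ReLU networks can be initialized with the semi-orthogonal matrices that lie closest to the all-ones matrix.
Lee, Kim, and Choi characterized these matrices and stated that a random one maps an input with independent coordinates to an asymptotically Gaussian vector.
Their arguments use a singular value decomposition, a theorem on the largest entry of a Haar matrix, and a multivariate Berry--Esseen inequality.
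This note proves both results without any of these tools.
The characterization reduces to comparing two unit vectors.
For the Gaussian limit, undoing the QR step of the sampler writes the output as a single sum of independent vectors, multiplied by a matrix that converges to a fixed orthogonal one.
The proof needs no third moments and shows that the limit holds exactly when the input satisfies the Lindeberg condition.
\end{abstract}

\begin{keyword}
Weight initialization \sep Semi-orthogonal matrix \sep QR decomposition \sep Central limit theorem
\end{keyword}

\end{frontmatter}

\section{Introduction}

The initial weights of a deep ReLU network determine how much of the signal survives its layers.
Standard schemes control the scale of the pre-activations, either through the variance of the weights~\cite{he} or through orthogonality~\cite{saxe}.
Building on~\cite{lee2024}, Lee, Kim, and Choi~\cite{lkc} also control the mean, by drawing each weight matrix from the semi-orthogonal matrices nearest to the all-ones matrix.

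Their analysis has two principal results.
Theorem~1 of~\cite{lkc} describes the solutions of this optimization problem.
Theorem~4 of~\cite{lkc}, which takes the most work and underlies their discussion of signal propagation, is a central limit theorem for the pre-activations.
Its difficulty is that orthonormalization makes the weights dependent.
In~\cite{lkc}, this is overcome by showing that all weights are small and then applying a normal approximation bound.

Here the dependence is factored out instead.
All of it is carried by one triangular matrix of fixed size, and this matrix tends to the identity by the law of large numbers.
No result of~\cite{lkc} is assumed, and the theorems below are numbered as they are there.
The note offers the following.
\begin{enumerate}
\item The solution set is obtained from one change of variables (Theorem~\ref{thm:opt}). Its triangular parametrization is a special case (Theorem~\ref{thm:LQ}).
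\item The Gaussian limit is read off from the single identity~\eqref{eq:key}, with no estimate on the weights (Theorem~\ref{thm:clt}). The third-moment hypothesis is replaced by a necessary and sufficient condition.
\item The bound on the weights, although no longer needed, follows from the same identity with a smaller constant (Theorem~\ref{thm:max}).
\end{enumerate}

\subsection*{Notations}

The dimensions satisfy $1\le m\le n$.
We write $\bm 1_n$ for the all-ones vector, $\bm\xi_n=\bm 1_n/\sqrt n$, and $\bm J=\bm 1_m\bm 1_n^T=\sqrt{mn}\,\bm\xi_m\bm\xi_n^T$.
The standard basis vectors are $\bm e_i$, the Euclidean norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$.
The set $\St_{m,n}$ consists of the real $m\times n$ matrices with orthonormal rows, and $\St_{n,m}$ consists of their transposes.
We abbreviate $(\bm T^{-1})^T$ to $\bm T^{-T}$, and $\E[Y;\mathcal E]$ is the expectation of $Y$ times the indicator of the event $\mathcal E$.
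Limits are taken as $n\to\infty$ with $m$ fixed, and $\xrightarrow{d}$ means convergence in distribution.

\section{Preliminaries}

This section lists the textbook facts in use and identifies the earlier arguments closest to ours.

\subsection{Basic Concepts}

A random orthonormal frame in a Euclidean space is \emph{uniformly distributed} if its law is invariant under all orthogonal maps of that space.
For frames of a given size, there is exactly one such law.

Besides the strong law of large numbers, Slutsky's lemma, and the Cram\'er--Wold device, we use only the scalar central limit theorem, in the following form~\cite[Chapter~5]{kallenberg}.

\begin{LF}
For each $n$, let $z_1,\dots,z_n$ be independent real random variables with mean $0$ and variance $1$, whose laws may depend on $n$.
Then $n^{-1/2}\sum_{j}z_j\xrightarrow{d}\mathcal N(0,1)$ if and only if
\begin{equation}\label{eq:lind}
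\Lambda_n(\epsilon):=\frac1n\sum_{j=1}^n\E\bigl[z_j^2;\ |z_j|>\epsilon\sqrt n\,\bigr]\longrightarrow0
\quad\text{for every }\epsilon>0.
\end{equation}
\end{LF}

This statement involves no random matrix.
It is the case $m=1$ of Theorem~\ref{thm:clt}, so some version of it is unavoidable.
Under the moment bound used in~\cite{lkc}, Remark~\ref{rem:direct} replaces it by a direct computation.

\subsection{Prior Works}

Finding the nearest semi-orthogonal matrix is a Procrustes problem.
Such problems are classically solved through the singular value decomposition~\cite{schonemann}, and~\cite{lkc} follows that route.
For a target of rank one, the familiar equality case of the Cauchy--Schwarz inequality is enough.

The only earlier proof of the Gaussian limit for this ensemble known to us is that of~\cite{lkc}.
It transfers Jiang's bound on the entries of Haar matrices~\cite{jiang} to the weights, converts it into a bound in expectation, and inserts it into Rai\v{c}'s Berry--Esseen inequality~\cite{raic}.
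One could replace the last step by a central limit theorem for weighted sums, such as Eicker's~\cite{eicker}, but a proof that the weights are small would still be required.

For projections that are uniform on the whole Stiefel manifold, Gaussian limits were studied by Diaconis and Freedman~\cite{df} and by D\"umbgen and Zerial~\cite{dz}.
Those theorems do not cover the present weights, whose action along $\bm\xi_n$ is deterministic.
Adapting them requires a law of large numbers for the squared inputs, a separate central limit theorem along $\bm\xi_n$, and an argument joining the two limits.

We borrow two ideas.
The first is that a uniform frame equals a normalized Gaussian matrix times a factor close to the identity; see~\cite[Eq.~(3)]{dz}, which builds on~\cite[Chapter~7]{eaton}.
The second is the usual proof of asymptotic normality for least squares with random regressors, as in~\cite{white}.
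What we add is the observation that the all-ones column can stay inside the factorization, where it plays the role of an intercept.
The deterministic direction and the random ones are then handled together, and neither the size of the weights nor the norm of the input has to be controlled.

\section{Methodology}

\subsection{Optimization on the Stiefel Manifold}

Let $\Opt_{m,n}$ be the set of solutions of
\[
\min_{\bm W\in\St_{m,n}}\|\bm J-\bm W\|_F .
\]
The next theorem contains~\cite[Theorem~1]{lkc} and its converse, and it allows the left factor to be prescribed.

\begin{theorem}\label{thm:opt}
Fix any $\bm U\in\St_{m,m}$ with first column $\bm\xi_m$. Then
\[
\Opt_{m,n}=\bigl\{\bm U\bm V^T:\ \bm V\in\St_{n,m},\ \bm V\bm e_1=\bm\xi_n\bigr\}.
\]
\end{theorem}

\begin{proof}
The map $\bm V\mapsto\bm W=\bm U\bm V^T$ is a bijection from $\St_{n,m}$ to $\St_{m,n}$, with inverse $\bm W\mapsto\bm W^T\bm U$.
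Since $\bm U^T\bm\xi_m=\bm e_1$,
\[
\|\bm J-\bm W\|_F^2
=mn+m-2\sqrt{mn}\,\bm\xi_m^T\bm W\bm\xi_n
=mn+m-2\sqrt{mn}\,\langle\bm V\bm e_1,\bm\xi_n\rangle .
\]
The inner product of the unit vectors $\bm V\bm e_1$ and $\bm\xi_n$ is at most $1$, with equality exactly when they coincide.
Equality is attained because $\bm\xi_n$ extends to an orthonormal $m$-frame.
\end{proof}

In particular, every $\bm W\in\Opt_{m,n}$ satisfies
\begin{equation}\label{eq:ones}
\bm W\bm\xi_n=\bm U\bm e_1=\bm\xi_m,
\qquad
\bm W^T\bm\xi_m=\bm V\bm e_1=\bm\xi_n .
\end{equation}

\begin{remark}
The proof in~\cite{lkc} fixes a thin singular value decomposition $\bm J=\widehat{\bm U}\bm\Sigma\widehat{\bm V}^T$ and treats $\widehat{\bm U}^T\bm W\widehat{\bm V}$ as orthogonal.
That holds only if the rows of $\bm W$ and the columns of $\widehat{\bm V}$ span the same space, which can fail when $m<n$.
Fixing the left factor alone avoids this issue.
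\end{remark}

\section{Theoretical properties}

This section recovers the parametrization of~\cite{lkc} and then rewrites the random weight matrix in a form suited to taking limits.

\subsection{Matrix Structure and Characterization}

For $1\le j<m$, put $k=m-j$ and
\[
\bm l_j=\frac{1}{\sqrt{k(k+1)}}\,
(\underbrace{0,\dots,0}_{j-1},\,k,\,\underbrace{-1,\dots,-1}_{k})^T .
\]
Then $\bm L=[\bm l_1\ \cdots\ \bm l_{m-1}\ \bm 0]$ is the lower triangular matrix used in~\cite{lkc}.
Each $\bm l_j$ has norm $1$ and coordinate sum $0$, and it is constant on the support of every later $\bm l_i$.
Hence
\[
\bm U=[\bm\xi_m\ \bm l_1\ \cdots\ \bm l_{m-1}]
\]
is orthogonal; up to order and signs, it is the classical Helmert basis.
We keep this $\bm U$ from now on.

\begin{theorem}\label{thm:LQ}
$\Opt_{m,n}=\bigl\{\bm L\bm Q+\bm J/\sqrt{mn}:\ \bm Q\in\St_{m,n},\ \bm Q^T\bm e_m=\bm\xi_n\bigr\}$.
\end{theorem}

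\begin{proof}
In Theorem~\ref{thm:opt}, write $\bm V=[\bm\xi_n\ \widehat{\bm Q}]$ and set $\bm Q=[\widehat{\bm Q}\ \bm\xi_n]^T$. Then
\begin{equation}\label{eq:W}
\bm W=\bm U[\bm\xi_n\ \widehat{\bm Q}]^T=\bm L\bm Q+\frac{1}{\sqrt{mn}}\bm J ,
\end{equation}
and $\bm Q$ ranges over the stated set.
\end{proof}

The statement of~\cite[Theorem~2]{lkc} has $\bm e_1$ in place of $\bm e_m$.
This is a misprint, as the proof and the algorithm given there both use the last row of $\bm Q$.

\subsection{Construction of the Random Weight Matrices}

The \emph{random weight matrix} of~\cite{lkc} is the matrix~\eqref{eq:W} with $\widehat{\bm Q}$ a uniformly distributed $(m-1)$-frame in $\bm\xi_n^\perp$.
We realize it by a QR decomposition, as in~\cite[Algorithm~2]{lkc}, but retain the triangular factor.

Let $\bm r_1,\bm r_2,\ldots\in\R^m$ be i.i.d.\ vectors whose first coordinate is $1$ and whose other coordinates are independent $\mathcal N(0,1)$ variables.
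These vectors are not centered, yet
\begin{equation}\label{eq:iso}
\E[\bm r_j\bm r_j^T]=\bm I_m .
\end{equation}
Let $\bm X=[\bm 1_n\ \bm A]$ be the $n\times m$ matrix with rows $\bm r_1^T,\dots,\bm r_n^T$.
Almost surely it has rank $m$, so there is a unique factorization
\[
n^{-1/2}\bm X=\bm V\bm T_n
\]
with $\bm V\in\St_{n,m}$ and $\bm T_n$ upper triangular with positive diagonal.

\begin{lemma}\label{lem:qr}
The random weight matrix can be realized as
\begin{equation}\label{eq:key}
\bm W=\bm U\,\bm T_n^{-T}\,\frac{\bm X^T}{\sqrt n},
\qquad\text{and}\quad \bm T_n\to\bm I_m\ \text{almost surely}.
\end{equation}
\end{lemma}

\begin{proof}
The first column of $\bm V$ is $\bm\xi_n$.
If an orthogonal matrix $\bm O$ fixes $\bm\xi_n$, then $\bm O\bm X=[\bm 1_n\ \bm O\bm A]$ has the same law as $\bm X$, and its orthonormal factor is $\bm O\bm V$.
Thus the other columns of $\bm V$ form a uniform frame in $\bm\xi_n^\perp$, and we may take $\bm W=\bm U\bm V^T$.
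This is the stated formula.

By~\eqref{eq:iso} and the law of large numbers,
\[
\bm T_n^T\bm T_n=\frac1n\sum_{j=1}^n\bm r_j\bm r_j^T\longrightarrow\bm I_m
\quad\text{almost surely}.
\]
The Cholesky factor of a positive definite matrix depends continuously on that matrix, since it is computed by arithmetic operations and square roots.
Hence $\bm T_n\to\bm I_m$.
\end{proof}

\section{Statistical properties}

Both probabilistic theorems of~\cite{lkc} follow from~\eqref{eq:key}.
Their proofs are independent of each other, so a reader interested in the Gaussian limit may go directly to Section~\ref{sec:clt}.

\subsection{Size of the Weights}

The following bound is stated in~\cite[Theorem~3]{lkc} for $C>2$, with $1/\sqrt{mn}$ added to the threshold.

\begin{theorem}\label{thm:max}
Fix $m$ and $C>\sqrt2$. The random weight matrix satisfies
\[
\Prob\Bigl(\max_{i,j}|W_{ij}|\ge C\sqrt{(\log n)/n}\Bigr)\longrightarrow0 .
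\]
\end{theorem}

\begin{proof}
If $m=1$, every entry equals $n^{-1/2}$, so let $m\ge2$.
By~\eqref{eq:key}, $\sqrt n\,\bm W=\bm M\bm B$, where $\bm M=\bm U\bm T_n^{-T}\bm U^T\to\bm I_m$ and $\bm B=\bm U\bm X^T$.
Each row of $\bm U$ is a unit vector with first coordinate $m^{-1/2}$, so $B_{ij}\sim\mathcal N(m^{-1/2},1-1/m)$.
The Gaussian tail bound and a union bound give
\[
\Prob\Bigl(\max_{i,j}|B_{ij}|>1+\sqrt{2\log n}\Bigr)\le 2mn\cdot n^{-m/(m-1)}\longrightarrow0 .
\]
Multiplication by $\bm M$ enlarges this maximum by a factor of at most $\max_i\sum_k|M_{ik}|$, which tends to $1$ almost surely.
\end{proof}

\subsection{Linear Transform Behavior}\label{sec:clt}

\begin{theorem}\label{thm:clt}
Fix $m$.
For each $n$, let $\bm x\in\R^n$ have independent coordinates with mean $\mu$ and variance $\sigma^2>0$, and let $\bm W$ be the random weight matrix, independent of $\bm x$.
Then
\begin{equation}\label{eq:clt}
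\frac{\bm W\bm x-\mu\sqrt{n/m}\,\bm 1_m}{\sigma}\ \xrightarrow{d}\ \mathcal N(\bm 0,\bm I_m)
\end{equation}
if and only if the variables $z_j=(x_j-\mu)/\sigma$ satisfy~\eqref{eq:lind}.
In particular, \eqref{eq:clt} holds if the moments $\E|x_j|^3$ have a common finite bound.
\end{theorem}

\begin{proof}
Realize $\bm W$ as in Lemma~\ref{lem:qr}, with the sequence $(\bm r_j)$ independent of $\bm x$.
By~\eqref{eq:ones} and~\eqref{eq:key}, the left side of~\eqref{eq:clt} equals
\[
\bm W\bm z=\bm U\bm T_n^{-T}\bm s_n,
\qquad
\bm s_n:=\frac1{\sqrt n}\sum_{j=1}^nz_j\bm r_j .
\]

Assume~\eqref{eq:lind}.
For a unit vector $\bm t\in\R^m$, the variables $\eta_j=\langle\bm t,\bm r_j\rangle$ are i.i.d., and $\E\eta_j^2=1$ by~\eqref{eq:iso}.
The products $\eta_jz_j$ are therefore independent with mean $0$ and variance $1$.
They inherit the Lindeberg condition.
Indeed, conditioning on $\eta_j$ and setting $\Lambda_n(\infty)=0$, we have
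\[
\frac1n\sum_{j=1}^n\E\bigl[\eta_j^2z_j^2;\ |\eta_jz_j|>\epsilon\sqrt n\,\bigr]
=\E\bigl[\eta_1^2\,\Lambda_n(\epsilon/|\eta_1|)\bigr]\longrightarrow0
\]
by dominated convergence, because $0\le\Lambda_n\le1$.
Thus $\langle\bm t,\bm s_n\rangle\xrightarrow{d}\mathcal N(0,1)$ for every unit vector $\bm t$, and the Cram\'er--Wold device gives $\bm s_n\xrightarrow{d}\mathcal N(\bm 0,\bm I_m)$.
Since $\bm U\bm T_n^{-T}$ converges to the orthogonal matrix $\bm U$, Slutsky's lemma yields~\eqref{eq:clt}.

Conversely, \eqref{eq:ones} gives $\bm\xi_m^T\bm W\bm z=n^{-1/2}\sum_jz_j$.
If~\eqref{eq:clt} holds, this sum converges to $\mathcal N(0,1)$, which forces~\eqref{eq:lind}.

Finally, a common bound on $\E|x_j|^3$ gives a common bound $\beta$ on $\E|z_j|^3$, and then $\Lambda_n(\epsilon)\le\beta/(\epsilon\sqrt n)\to0$.
\end{proof}

\begin{remark}\label{rem:hyp}
The hypothesis printed in~\cite[Theorem~4]{lkc} is that each $\E|x_j|^3$ is finite, while the proof there uses one constant $\beta_3=\E|z_j|^3$ for all $j$.
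Some uniformity is necessary.
Let $x_j$ take each of the values $\pm2^j$ with probability $4^{-j}/2$, and the value $0$ otherwise.
Then $\mu=0$, $\sigma=1$, and $\E|x_j|^3=2^j<\infty$.
However,
\[
\Prob(\bm W\bm x=\bm 0)\ge\Prob(\bm x=\bm 0)\ge1-\sum_{j\ge1}4^{-j}=\frac23
\]
for every $n$, so~\eqref{eq:clt} fails.
Being an equivalence, Theorem~\ref{thm:clt} covers every case in which the printed statement is true.
It also covers every i.i.d.\ sequence with finite positive variance, for which $\Lambda_n(\epsilon)=\E[z_1^2;\,|z_1|>\epsilon\sqrt n\,]\to0$.
\end{remark}

\begin{remark}\label{rem:direct}
When $\E|z_j|^3\le\beta$, as in~\cite{lkc}, no central limit theorem needs to be quoted.
For $\bm t\in\R^m$, Taylor's formula and~\eqref{eq:iso} give
\[
\Bigl|\E\,e^{\mathrm iz_j\langle\bm t,\bm r_j\rangle/\sqrt n}-\Bigl(1-\frac{\|\bm t\|^2}{2n}\Bigr)\Bigr|
\le\frac{\beta\,\E|\langle\bm t,\bm r_1\rangle|^3}{6\,n^{3/2}} .
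\]
For $n\ge\|\bm t\|^2$, both numbers being compared lie in the closed unit disk, where $|\prod_ja_j-\prod_jb_j|\le\sum_j|a_j-b_j|$.
Hence
\[
\E\,e^{\mathrm i\langle\bm t,\bm s_n\rangle}
=\Bigl(1-\frac{\|\bm t\|^2}{2n}\Bigr)^n+O(n^{-1/2})\longrightarrow e^{-\|\bm t\|^2/2},
\]
and $\bm s_n\xrightarrow{d}\mathcal N(\bm 0,\bm I_m)$ by L\'evy's continuity theorem.
Slutsky's lemma then gives~\eqref{eq:clt} as before.
\end{remark}

\section{Conclusion}

The four theorems of~\cite{lkc} follow from two observations.
Once the left factor is fixed, optimality constrains only the first column of the right factor.
When that right factor is random, it is a matrix with independent rows times a correction that tends to the identity.
The Gaussian limit of the pre-activations thereby becomes a statement about an ordinary sum of independent vectors, and it holds precisely under the Lindeberg condition.
As in~\cite{lkc}, the limit theorem concerns one layer of fixed output width and asserts no rate of convergence.

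\end{document}
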